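# Limits of Robust MAP Inference in Regular Selective Sum-Product Networks with Random Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Maximum-A-Posteriori (MAP) inference in a selective Sum-Product Network (SPN) is called robust if it survives every $\varepsilon$-contamination of the weights. We determine how often this can happen. We consider regular networks (binary variables, full support, each sum node branching on one variable) of any size and shape, with weights drawn independently from a symmetric Beta prior. For fixed evidence, we prove that no structure is robust more often than the fully factorized one. Under the uniform prior, the optimal probability with $n$ query variables is exactly $((1-2\varepsilon)/(1-\varepsilon))^n$ for $\varepsilon<1/2$. For evidence sampled from the network we find a sharp threshold, which under the uniform prior lies at $1/(2\ln 2-1)\approx 2.589$ evidence variables per query variable. At any fixed ratio below it, the largest contamination that an inference typically survives is $\Theta(1/n)$ in every regular network. At any fixed ratio above it, some tree-shaped networks of polynomial size tolerate a constant contamination with high probability.

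**Keywords:** Sensitivity analysis, credal sum-product networks, imprecise Dirichlet model, isoperimetric inequalities.

## 1. Introduction

Sum-Product Networks (SPNs) represent probability distributions as circuits of weighted sums and products [13]. When the children of each sum node have disjoint supports, the network is *selective*, and the most probable completion of the evidence can be found in linear time [12]. Such a Maximum-A-Posteriori (MAP) inference depends on many estimated weights, so it is natural to ask whether it would change if they did.

Chan and Darwiche [2] studied this question for a single parameter of a Bayesian network, and De Bock et al. [3] for simultaneous changes in all parameters of a graphical model. Building on credal SPNs [11], Villanueva Llerena and Mauá [16] gave a linear-time robustness test for tree-shaped selective SPNs. They observed that inferences which pass the test tend to be more accurate. Related methods exist for sentential decision diagrams [10] and for generative classifiers [4, 5].

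The usefulness of such a test depends on its *coverage*, the proportion of inferences that pass. In the experiments of [16], this ranges from none to all. A better algorithm cannot raise the coverage of an exact test, but a larger or better designed network might. The works above analyze one instance at a time and do not say how much can be gained in this way.

Typical stability has been studied in other settings. Isolation lemmas [1, 14] show that the optimum of a linear objective with random coefficients is usually separated from its rivals, and Friedlander [7] recently obtained sharper guarantees for stability radii over 0/1 polytopes. In the other direction, Fawzi et al. [6] used isoperimetry to limit the robustness of any classifier to changes in its input. These results do not determine the coverage of an SPN, where the weights of a sum node add up to one, contamination is not a bounded change of the log-weights, and the evidence may be correlated with the weights.

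In this work we bound the coverage of all *regular* networks, whether tree-shaped or multiply connected. Some distribution on the weights is needed, since hand-picked weights make robustness trivial or impossible. We use independent symmetric Beta priors, the priors behind the smoothed estimator in [16]. For $n$ query variables, $m$ evidence variables and the uniform prior, the results are the following.

- With fixed evidence, the coverage is at most $((1-2\varepsilon)/(1-\varepsilon))^n$, and the fully factorized network attains this value (Theorem 1). A finite-sample bound for the Imprecise Dirichlet Model follows (Corollary 1).
- With evidence sampled from the network, an inference with $d$ wrong values is robust with probability at most $(8/9)^{\varepsilon d}$ (Theorem 2). This proves, within the model, a link between robustness and accuracy of the kind observed in [16].
- With sampled evidence, coverage tending to one is attainable at a constant $\varepsilon$ when $m/n$ is fixed above $1/(2\ln 2-1)$. When $m/n$ is fixed below that value, every network has coverage exponentially small in $\varepsilon n$ (Theorem 3).
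- In both settings, every network has high coverage when $\varepsilon$ is a small multiple of $1/(n+m)$, however many weights it has (Theorem 4).

To our knowledge, these are the first bounds on coverage that hold uniformly over network structures.

Sections 2 and 3 set up the model. Section 4 treats fixed evidence and Section 5 sampled evidence. Section 6 gives the matching bound for small perturbations, and Section 7 discusses what remains open.

## 2. Notation

All variables are binary. They are split into $n\ge1$ query variables $\mathbf X$ and $m\ge0$ evidence variables $\mathbf E$, and $N=n+m$. We write $\mathbf x,\mathbf y,\mathbf z$ for instantiations of $\mathbf X$, and $\mathbf e$ for an instantiation of $\mathbf E$. The contamination level is $\varepsilon\in(0,1/2)$, and

$$\delta=\frac{\varepsilon}{1-\varepsilon}\in(0,1),\qquad c=\frac{1+\delta}{2}.$$

We fix $a>0$, let $\mu$ be the $\mathrm{Beta}(a,a)$ distribution, and let $U$ have law $\mu$. The uniform prior is the case $a=1$.

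## 3. Regular Selective Sum-Product Networks

An SPN $\mathtt S$ is a rooted acyclic graph with indicators as leaves and with sums and products as inner nodes. Children of a sum node have the same scope (completeness), and children of a product node have disjoint scopes (decomposability). The arcs leaving a sum node carry weights that add up to one. We write $\mathtt S_{\mathbf w}$ for the distribution obtained with weights $\mathbf w$.

We call $\mathtt S$ *regular* if, for positive weights, it has two properties:

**Branching:** Each sum node has two children and *tests* a variable $Y$ in its scope, in that one child vanishes whenever $Y=0$ and the other whenever $Y=1$.

**Full support:** Every realization has positive probability.

This is a binary version of the regular selective networks of Peharz et al. [12], whose learning algorithm is used in [16]. Nodes may have many parents, and different branches may test variables in different orders. The simplest example is the *factorized* network, a product of one sum node per variable.

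Start at the root, and keep all children of each product node reached and one child of each sum node reached. By decomposability no node is reached twice, and by completeness one indicator of each variable is reached. The result is the *calculation tree* of the realization that these indicators describe. The probability of that realization is the product of the weights in the tree.

A calculation tree tests every variable exactly once. Indeed, two of its nodes testing $Y$ would lie on a common path, and the lower one would contradict the branching property of the upper one. So if all weights are $1/2$, each of the $2^N$ realizations has probability at least $2^{-N}$. Equality must hold, and every tree has $N$ sum nodes.

Given $\mathbf e$, let $V(\mathbf x)$ be the set of sum nodes in the tree of $(\mathbf x,\mathbf e)$, and let $T(\mathbf x)$ be the set of arcs chosen at these nodes. The two arcs leaving a sum node are *siblings*. If $\mathbf x$ and $\mathbf y$ differ in $d\ge1$ variables, then

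$$|T(\mathbf x)\setminus T(\mathbf y)|=|T(\mathbf y)\setminus T(\mathbf x)|\ge d, \tag{1}$$

and some arc of $T(\mathbf y)$ is the sibling of an arc of $T(\mathbf x)$.

### 3.1. Contamination and Robustness

We identify $\mathbf w$ with a point of the cube $\Omega$ that has one coordinate in $[0,1]$ per sum node. The $\varepsilon$-contamination of $\mathbf w$ is the set $(1-\varepsilon)\mathbf w+\varepsilon\Omega$. Following [16], $\mathbf x$ is *robust* if it is the single maximizer of $\mathtt S_{\mathbf w'}(\cdot,\mathbf e)$ for every $\mathbf w'$ in this set.

Let $A_{\mathbf x}$ be the set of interior points $\mathbf w$ at which $\mathbf x$ is robust. These sets are disjoint, and they shrink as $\varepsilon$ grows. The next criterion uses the factorization of probability ratios that underlies [3, 16].

**Lemma 1** *An interior point $\mathbf w$ lies in $A_{\mathbf x}$ if and only if, for all $\mathbf y\neq\mathbf x$,*

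$$\prod_{\alpha\in T(\mathbf x)\setminus T(\mathbf y)}w_\alpha>\prod_{\beta\in T(\mathbf y)\setminus T(\mathbf x)}(w_\beta+\delta). \tag{2}$$

**Proof** Common arcs cancel in $\mathtt S_{\mathbf w'}(\mathbf y,\mathbf e)/\mathtt S_{\mathbf w'}(\mathbf x,\mathbf e)$. The ratio is largest when each remaining arc of $\mathbf x$ has its least weight $(1-\varepsilon)w_\alpha$ and each remaining arc of $\mathbf y$ has its greatest weight $(1-\varepsilon)(w_\beta+\delta)$. These choices are compatible, because an arc is least exactly when its sibling is greatest. The powers of $1-\varepsilon$ cancel by (1). ■

### 3.2. Random Weights and Coverage

We fix the structure and draw the coordinates of $\mathbf w$ independently from $\mu$. Distinct instantiations have distinct probability polynomials, so the MAP instantiation is almost surely unique. We consider two sources of evidence.

**Fixed evidence:** The value $\mathbf e$ is given in advance. We write $\mathrm{cov}_{\mathbf e}(\varepsilon)$ for the probability that the MAP instantiation is robust.

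**Sampled evidence:** A realization $(\mathbf z,\mathbf e)$ is drawn from $\mathtt S_{\mathbf w}$, and $\mathbf e$ is observed. We write $\mathrm{cov}(\varepsilon)$ for the probability that the MAP instantiation is robust.

In the second case, Bayes' rule shows that the coordinates of $\mathbf w$ remain independent given $(\mathbf z,\mathbf e)$. Each arc of $T(\mathbf z)$ then has law $2w\,\mu(dw)$, which is $\mathrm{Beta}(a+1,a)$, and the nodes outside $V(\mathbf z)$ keep the law $\mu$.

Both quantities also describe weights learned from a large sample of $\mathtt S_{\mathbf w}$. For a fixed structure the estimates converge almost surely to $\mathbf w$, and equality in (2) has probability zero. Hence the coverage of the learned network converges to the coverage defined here.

## 4. Robustness under Fixed Evidence

We compare the prior with a tilted version of itself, through the map below. Property (b) is a skewness condition of the type studied by van Zwet [15].

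**Lemma 2** *There are $\lambda,Z>0$ and an increasing bijection $\varphi$ of $[0,1]$ such that $\varphi(U)$ has law $\nu(dw)=Z^{-1}w^\lambda\mu(dw)$ and, for all $u\in[0,1]$,*

$$\text{(a) } \varphi(1/2)=c,\qquad \text{(b) } \varphi(u)+\varphi(1-u)\le1+\delta,\qquad \text{(c) } \varphi(u)\le u+\delta .$$

**Proof** The median of $\nu=\mathrm{Beta}(a+\lambda,a)$ moves continuously from $1/2$ towards $1$ as $\lambda$ grows. Choose $\lambda$ so that it equals $c$. Let $F$ and $G$ be the distribution functions of $\mu$ and $\nu$, and put $\varphi=G^{-1}\circ F$. This gives the stated law and (a).

For $0\le t\le1-c$, let $\Delta(t)=G(c+t)+G(c-t)-1$. Then $\Delta(0)=0$ and $\Delta(1-c)>0$. Comparing the logarithms of the density of $\nu$ at $c+t$ and $c-t$ shows that $\Delta'(t)$ has the sign of

$$\lambda\ell_1(t)-(a-1)\bigl(\ell_2(t)-\ell_1(t)\bigr),$$

where $\ell_1(t)=\operatorname{artanh}(t/c)$ and $\ell_2(t)=\operatorname{artanh}(t/(1-c))>\ell_1(t)$ for $0<t<1-c$. If $a\le1$, this sign is positive. If $a>1$, note that

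$$\frac{\ell_2'(t)}{\ell_1'(t)}=\frac{1-c}{c}\cdot\frac{c^2-t^2}{(1-c)^2-t^2}$$

is increasing. Since $\ell_1(0)=\ell_2(0)=0$, the ratio $\ell_2/\ell_1$ is increasing too, so $\Delta'$ can change sign only from positive to negative. In both cases $\Delta$ is least at an endpoint, and thus $\Delta\ge0$.

For $u\ge1/2$, take $t=\varphi(u)-c$. Then

$$G(c-t)\ge1-G(\varphi(u))=F(1-u)=G(\varphi(1-u)).$$

Hence $\varphi(1-u)\le c-t$, which proves (b), as (b) is symmetric in $u$ and $1-u$. Finally, $\nu$ has an increasing density with respect to $\mu$, so $G\le F$ and $\varphi(1-u)\ge1-u$. Together with (b), this gives (c). ■

The following result identifies the most robust structure for every $a$, $n$, $m$ and $\varepsilon$.

**Theorem 1** *For every regular SPN and every fixed evidence $\mathbf e$,*

$$\mathrm{cov}_{\mathbf e}(\varepsilon)\le\bigl(2\mu([c,1])\bigr)^n,$$

*with equality for the factorized network. For $a=1$ the bound equals $\left(\frac{1-2\varepsilon}{1-\varepsilon}\right)^n$.*

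**Proof** Draw $\mathbf u$ from the prior. For each $\mathbf x$, define $\Phi_{\mathbf x}(\mathbf u)$ by giving every $\alpha\in T(\mathbf x)$ the weight $\varphi(u_\alpha)$, giving its sibling the weight $1-\varphi(u_\alpha)$, and leaving the other nodes unchanged. The law of $\Phi_{\mathbf x}(\mathbf u)$ has density $\prod_{\alpha\in T(\mathbf x)}Z^{-1}w_\alpha^\lambda$ with respect to the prior. With $r(u)=Z\varphi(u)^{-\lambda}$, it follows that

$$\mathrm{cov}_{\mathbf e}(\varepsilon)=\mathbb E\sum_{\mathbf x}\mathbb I\bigl(\Phi_{\mathbf x}(\mathbf u)\in A_{\mathbf x}\bigr)\prod_{\alpha\in T(\mathbf x)}r(u_\alpha). \tag{3}$$

Suppose that $\mathbf w=\Phi_{\mathbf x}(\mathbf u)$ lies in $A_{\mathbf x}$. Let $\mathbf y\ne\mathbf x$ and $\beta\in T(\mathbf y)\setminus T(\mathbf x)$. If the sibling of $\beta$ is in $T(\mathbf x)$, Lemma 2(b) gives

$$w_\beta+\delta=1-\varphi(1-u_\beta)+\delta\ge\varphi(u_\beta).$$

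Otherwise, Lemma 2(c) gives $w_\beta+\delta=u_\beta+\delta\ge\varphi(u_\beta)$. Substituting in (2) and restoring the common arcs, we get

$$\prod_{\alpha\in T(\mathbf x)}\varphi(u_\alpha)>\prod_{\beta\in T(\mathbf y)}\varphi(u_\beta).$$

So $\mathbf x$ is the unique minimizer of $\prod_{\alpha\in T(\cdot)}r(u_\alpha)$. The sum in (3) therefore has at most one nonzero term, and

$$\mathrm{cov}_{\mathbf e}(\varepsilon)\le\mathbb E\min_{\mathbf y}\prod_{\alpha\in T(\mathbf y)}r(u_\alpha). \tag{4}$$

We bound the minimum by building one tree greedily, in depth-first order. At a node testing an evidence variable, follow $\mathbf e$. At a node testing a query variable, follow the arc with the larger weight in $\mathbf u$. The next node is always determined by the weights already seen and has not been visited before. Given the past, its factor in (4) thus has mean

$$\mathbb E\,r(U)=Z\int w^{-\lambda}\,d\nu=1$$

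if it tests an evidence variable. If it tests a query variable, Lemma 2(a) shows that the mean is

$$\mathbb E\,r(\max\{U,1-U\})=2Z\int_c^1w^{-\lambda}\,d\nu=2\mu([c,1]).$$

Dividing each of the $N$ factors by its conditional mean gives a product with expectation one. Exactly $n$ nodes of the tree test query variables, so the bound follows.

In the factorized network, Lemma 1 says that $\mathbf x$ is robust exactly when each of its $n$ query arcs has weight above $c$. This gives equality. ■

### 4.1. The Imprecise Dirichlet Model

The second credal model in [16] is built from $M$ training examples. Suppose that $M_i$ of them reach sum node $i$, and that $K_i$ of those use its first arc. The Imprecise Dirichlet Model (IDM) of strength $s$ lets the weight of that arc range over $[K_i/(M_i+s),\,(K_i+s)/(M_i+s)]$.

**Corollary 1** *Let $a=1$ and $1<s<M+2$, and draw $M$ independent examples from a regular SPN $\mathtt S_{\mathbf w}$ with random weights. For fixed evidence, the probability that one instantiation is the single maximizer of every network in the IDM is at most*

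$$\left(1-\frac{s-1}{M+1}\right)^n.$$

**Proof** Generate the weights and the choices of the examples node by node, in topological order. When node $i$ is reached, $M_i$ is known and its weight is still uniform. So $K_i$ is uniform on $\{0,\dots,M_i\}$ given the past. Take independent uniform variables $\xi_i$ on $[0,1]$. Then the numbers $u_i=(K_i+\xi_i)/(M_i+1)$ are independent and uniform.

The contamination of $u_i$ at level $(s-1)/(M_i+s)$ is

$$\left[\frac{K_i+\xi_i}{M_i+s},\ \frac{K_i+\xi_i+s-1}{M_i+s}\right],$$

which lies in the IDM interval. As $M_i\le M$, the IDM contains the contamination of $\mathbf u$ at level $\varepsilon=(s-1)/(M+s)$. Now apply Theorem 1 to $\mathbf u$. ■

Constant coverage thus requires a number of examples of order at least $(s-1)n$, whatever the structure. The bound is nearly attained by the factorized network without evidence. There, robustness means $|2K_i-M|>s$ for all $i$, which has probability $(1-k/(M+1))^n$ for an integer $k\le s+1$.

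## 5. Robustness under Sampled Evidence

Sampled evidence carries information about the true completion $\mathbf z$, and this can make the inference more stable. We first show that it can do so only by making the inference nearly correct. Let $H$ be the number of variables on which the MAP instantiation differs from $\mathbf z$.

We use a consequence of the Prékopa–Leindler inequality [9]. If a probability measure $\pi$ has a log-concave density, $0<t<1$, and Borel sets satisfy $(1-t)A+tA'\subseteq R$, then

$$\pi(R)\ge\pi(A)^{1-t}\pi(A')^t. \tag{5}$$

**Theorem 2** *For each $a>0$ there is $\gamma\in(0,1)$ such that, in every regular SPN with sampled evidence and for $0\le d\le n$,*

$$\mathbb P(\text{the MAP instantiation is robust}\mid H=d)\le\gamma^{\varepsilon d}.$$

*For $a=1$ one can take $\gamma=8/9$.*

**Proof** Condition on $(\mathbf z,\mathbf e)$, and let $\pi$ be the resulting law of $\mathbf w$. Let $\mathbf x$ differ from $\mathbf z$ in $d$ variables, and let $R_{\mathbf x}$ be the set of weights at which $\mathbf x$ is the single maximizer. Then

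$$\pi(R_{\mathbf x})\le\mathbb E_\pi\sqrt{\mathtt S_{\mathbf w}(\mathbf x,\mathbf e)/\mathtt S_{\mathbf w}(\mathbf z,\mathbf e)},$$

and this expectation factorizes over sum nodes. A node where the two trees use the same arc contributes $1$. A node where they use sibling arcs contributes $2\,\mathbb E\sqrt{U(1-U)}<1$. The nodes of $V(\mathbf x)\setminus V(\mathbf z)$ can be paired with those of $V(\mathbf z)\setminus V(\mathbf x)$, and each pair contributes $2(\mathbb E\sqrt U)^2<1$. Let $\gamma_0$ be the larger of these two constants, which for $a=1$ are $0.785\ldots$ and $8/9$. By (1),

$$\pi(R_{\mathbf x})\le\gamma_0^{\,d}. \tag{6}$$

We claim that, for a constant $\Lambda\ge1$ depending only on $a$,

$$\pi(A_{\mathbf x})\le\pi(R_{\mathbf x})^{1+\varepsilon/\Lambda}. \tag{7}$$

By the definition of robustness, $(1-\varepsilon)A_{\mathbf x}+\varepsilon\Omega\subseteq R_{\mathbf x}$. If $a\ge1$, then $\pi$ is log-concave, and (5) gives $\pi(A_{\mathbf x})\le\pi(R_{\mathbf x})^{1/(1-\varepsilon)}$. So (7) holds with $\Lambda=1$.

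If $a<1$, each coordinate of $\pi$ has a law $\mathrm{Beta}(p,q)$ with $p,q\in\{a,a+1\}$. Let $\psi$ be the increasing map that carries the log-concave law $\mathrm{Beta}(2,2)$ to it. Comparing distribution functions and densities gives, up to constant factors on $(0,1)$,

$$\psi(v)\asymp v^{2/p},\qquad 1-\psi(v)\asymp(1-v)^{2/q},\qquad \psi'(v)\asymp v^{2/p-1}(1-v)^{2/q-1}.$$

As $p,q<2$, both $v\psi'/\psi$ and $(1-v)\psi'/(1-\psi)$ are bounded by some $\Lambda\ge1$. With $t=\varepsilon/\Lambda$, integration gives

$$\psi((1-t)v)\ge(1-t)^\Lambda\psi(v)\ge(1-\varepsilon)\psi(v),$$

and likewise $1-\psi((1-t)v+t)\ge(1-\varepsilon)(1-\psi(v))$. Thus $\psi$ maps the $t$-contamination of $v$ into the $\varepsilon$-contamination of $\psi(v)$. Applying (5) to the preimages of $A_{\mathbf x}$ and $R_{\mathbf x}$ under these coordinate maps proves (7).

By (6) and (7), $\pi(A_{\mathbf x})\le\gamma^{\varepsilon d}\pi(R_{\mathbf x})$ with $\gamma=\gamma_0^{1/\Lambda}$. Sum over all $\mathbf x$ at distance $d$ from $\mathbf z$, and average over $(\mathbf z,\mathbf e)$. ■

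It remains to find out when the evidence can determine almost all query variables. Define

$$h_a=\mathbb E[-2U\ln U],\qquad \kappa_a=\frac{h_a}{\ln2-h_a}.$$

By symmetry, $h_a\in(0,\ln 2)$ is the mean entropy of the weights at a sum node. For the uniform prior, $h_1=1/2$ and $\kappa_1=1/(2\ln2-1)$.

**Theorem 3** *Fix $a>0$ and $\kappa>0$. All constants below depend only on $a$ and $\kappa$.*

*(a) If $\kappa<\kappa_a$, there is $c_0>0$ such that every regular SPN with $m\le\kappa n$ satisfies $\mathrm{cov}(\varepsilon)\le2\exp(-c_0\varepsilon n)$ for all $\varepsilon\in(0,1/2)$.*

*(b) If $\kappa>\kappa_a$, there is $\varepsilon>0$ with the following property. Whenever $m\ge\kappa n$, there is a tree-shaped regular SPN of size polynomial in $N$ in which the true completion $\mathbf z$ is robust with probability $1-O(1/n)$.*

**Proof** (a) Let $g=h_a-\frac{\kappa}{1+\kappa}\ln2$, which is positive. The function $t\mapsto\ln(2\,\mathbb EU^{1+t})$ vanishes at $0$ and has derivative $-h_a$ there. Choose $t\in(0,1]$ at which it is at most $-t(h_a-g/3)$. Every tree has $N$ independent weights, so

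$$\mathbb E\sum_{\mathbf z,\mathbf e}\mathtt S_{\mathbf w}(\mathbf z,\mathbf e)^{1+t}=(2\,\mathbb EU^{1+t})^N\le\exp\bigl(-tN(h_a-g/3)\bigr).$$

Choose $\tau>0$ such that, for all $n$, a Hamming ball of radius $\tau n$ in $\{0,1\}^n$ has at most $\exp(gn/3)$ points. For each $\mathbf w$, the number of pairs $(\mathbf z,\mathbf e)$ with $H\le\tau n$ is then at most

$$2^m\exp(gn/3)\le\exp\bigl(N(h_a-2g/3)\bigr).$$

Apply Hölder's inequality to the sum of $\mathtt S_{\mathbf w}$ over these pairs, and then Jensen's inequality to the average over $\mathbf w$. This gives

$$\mathbb P(H\le\tau n)\le\exp\!\left(\frac{tN(h_a-2g/3)-tN(h_a-g/3)}{1+t}\right)\le\exp(-tgN/6).$$

By Theorem 2, $\mathrm{cov}(\varepsilon)\le\exp(-tgN/6)+\gamma^{\varepsilon\tau n}$, which proves (a).

(b) We adapt Gallager's random coding bound [8]. For $\theta\in[0,1]$ and $p=1/(1+\theta)$, let

$$\Gamma=2\,\mathbb E[U^p]\,\bigl(\mathbb E[(U+\delta)^p]\bigr)^\theta .$$

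When $\delta=0$, the function $\ln\Gamma$ vanishes at $\theta=0$ and has derivative $-(\ln2-h_a)$ there. The assumption $\kappa>\kappa_a$ says that $(1+\kappa)(\ln2-h_a)>\ln2$. We can therefore fix a small $\theta>0$, and then a small $\delta>0$, with $2^\theta\Gamma^{1+\kappa}<1$. This fixes $\varepsilon$ and implies $\Gamma<1$. Put

$$\zeta=\max\{\Gamma^\kappa,\,2^\theta\Gamma^{1+\kappa}\}<1,\qquad L=\left\lceil\frac{2\ln n}{\ln(1/\zeta)}\right\rceil .$$

We may assume that $n$ is large, so that $1\le L\le n$. Split the query variables into blocks of sizes between $L$ and $2L$. Distribute the evidence variables so that a block of size $b$ receives $k\ge\lfloor\kappa b\rfloor$ of them.

The network of a block is a complete decision tree that tests its query variables in a fixed order. Each of its $2^b$ branches ends in its own factorized network over the $k$ evidence variables. The SPN is the product of the block networks. Using separate copies of the indicators makes it tree-shaped, with size $O(4^LN)$.

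Both sides of (2) factorize over blocks, so it suffices to compare $\mathbf z$ with rivals $\mathbf y$ that differ from it in one block. Group these rivals by the first variable on which they differ from $\mathbf z$. There are $n$ groups. If $j<b$ query variables follow that variable in its block, the group has $2^j$ members.

All members of a group have the same set $T(\mathbf z)\setminus T(\mathbf y)$. Call its weights $W_0,\dots,W_{j+k}$, with $W_0$ at the node where the trees part. The set $T(\mathbf y)\setminus T(\mathbf z)$ consists of the sibling arc, of weight $1-W_0$, and of $j+k$ arcs at nodes outside $V(\mathbf z)$.

Condition on $(\mathbf z,\mathbf e)$ and on the $W_i$. By Markov's inequality with exponent $p$ and a union bound, some member of the group violates (2) with probability at most $\min\{1,Q\}\le Q^\theta$, where

$$Q=2^j\left(\frac{1-W_0+\delta}{W_0}\right)^{p}\ \prod_{i=1}^{j+k}\frac{\mathbb E[(U+\delta)^p]}{W_i^{\,p}} .$$

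Given $(\mathbf z,\mathbf e)$, the $W_i$ are independent, and $\mathbb EW_i^{-p\theta}=2\,\mathbb EU^p\le2$ because $p\theta=1-p$. Hence

$$\mathbb EQ^\theta\le4\,(2^\theta\Gamma)^j\,\Gamma^k\le4\max\{1,2^\theta\Gamma\}^b\,\Gamma^{\kappa b-1}=\frac{4\zeta^b}{\Gamma}\le\frac{4}{\Gamma n^2}.$$

Summing over the $n$ groups completes the proof. ■

The tasks in [16] fall on both sides of $\kappa_1$. The four completion tasks and CAL500 lie below it, and the other nine multilabel tasks lie above it. This shows only that both regimes occur in practice, since we do not claim that those datasets follow our prior.

## 6. Robustness to Small Perturbations

A network may have exponentially many weights, and one might expect such a network to be much more fragile than the bounds above require. We show that it is not.

The starting point is Ta-Shma's proof of the isolation lemma [14]: improve the weights of the winner, and observe that this operation is injective. Here a weight close to one cannot be raised by $\delta$. To compensate, we also lower the weights of a set of competing arcs whose expected size is $O(N)$.

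**Theorem 4** *There is an absolute constant $C$ such that, for $a\ge1$ and $\delta<1/C$, every regular SPN and every $\mathbf e$ satisfy*

$$\min\{\mathrm{cov}_{\mathbf e}(\varepsilon),\ \mathrm{cov}(\varepsilon)\}\ge(1-C\delta)^{8aN}.$$

**Proof** Let $\eta=12^{-4}/2$, $C=3/\eta$ and $t=C\delta<1$. For fixed evidence, let $\pi$ be the prior. For sampled evidence, let $\pi$ be the law of the weights given $(\mathbf z,\mathbf e)$. It suffices to bound $\pi(\bigcup_{\mathbf x}A_{\mathbf x})$ from below.

Draw $\mathbf u$ from $\pi$. Call an arc *heavy* if its weight exceeds $1-\eta$, and call a sum node *extreme* if a heavy arc leaves it. For $a\ge1$ we have $\mu([0,\eta])\le\eta$. A set symmetric about $1/2$ has the same mass under $\mu$ and under $2w\,\mu(dw)$. So nodes are extreme independently, each with probability at most $2\eta=12^{-4}$.

*Choosing the nodes to change.* A *bundle* is a nonempty union of sets $V(\mathbf y)$. There are at most $3^k$ bundles with $k$ nodes. To see this, scan the corresponding union of calculation trees in topological order, and record at each sum node reached whether its first arc, its second arc, or both are used. This word of length $k$ determines the union.

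Let $\sigma(u)=u+t(1-u)$, and let $\mathbf x$ maximize $\prod_{\alpha\in T(\mathbf x)}\sigma(u_\alpha)$. Among bundles containing $V(\mathbf x)$, choose $B$ to maximize the number of extreme nodes minus the number of other nodes in $B\setminus V(\mathbf x)$. Break all ties by fixed orders. Comparing $B$ with the bundles $V(\mathbf x)$ and $B\cup V(\mathbf y)$ shows that

(i) at least half of the nodes in $B\setminus V(\mathbf x)$ are extreme;

(ii) for every $\mathbf y$, at most half of the nodes in $V(\mathbf y)\setminus B$ are extreme.

If $|B|=k\ge2N$, then $B$ has at least $k/4$ extreme nodes by (i). The probability that any bundle of size $k$ has that many is at most $3^k2^k12^{-k}=2^{-k}$. Therefore

$$\mathbb E|B|\le2N+\sum_{k\ge1}k2^{-k}\le4N. \tag{8}$$

*Changing the weights.* Define $\mathbf w=\Psi(\mathbf u)$ as follows. Each $\alpha\in T(\mathbf x)$ receives weight $\sigma(u_\alpha)$. Each heavy arc $\beta$ leaving a node of $B\setminus V(\mathbf x)$ receives weight

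$$u_\beta-\delta+\frac{\delta}{\eta}(1-u_\beta).$$

Siblings receive the complementary weights, and all other nodes are unchanged. The displayed map is increasing and fixes $1-\eta$. Hence, at nodes outside $V(\mathbf x)$, the same arcs are heavy in $\mathbf u$ and in $\mathbf w$.

We show that $\mathbf w\in A_{\mathbf x}$. Let $\mathbf y\ne\mathbf x$ and $\beta\in T(\mathbf y)\setminus T(\mathbf x)$. Note that $\sigma(u_\beta)\ge u_\beta+3\delta$ unless $\beta$ is heavy. There are four cases, according to the node that $\beta$ leaves.

1. The node is in $V(\mathbf x)$. Then $w_\beta+\delta=(1-t)u_\beta+\delta<\sigma(u_\beta)$.
2. The node is extreme and in $B\setminus V(\mathbf x)$. Then $w_\beta+\delta$ equals $u_\beta+(\delta/\eta)(1-u_\beta)$ if $\beta$ is heavy, and is at most $u_\beta+2\delta$ otherwise. In either case $w_\beta+\delta\le\sigma(u_\beta)$.
3. The node is not extreme and not in $V(\mathbf x)$. Then $w_\beta+\delta=u_\beta+\delta\le1$, so $(1+2\delta)(w_\beta+\delta)\le u_\beta+3\delta\le\sigma(u_\beta)$.
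4. The node is extreme and not in $B$. Then $w_\beta+\delta=u_\beta+\delta\le(1+2\delta)\sigma(u_\beta)$, where we use $u_\beta>1/2$ if $\beta$ is heavy.

Case 1 occurs at least once. By (ii), case 4 occurs no more often than case 3. Multiplying these inequalities and using the choice of $\mathbf x$, we obtain

$$\prod_{\beta\in T(\mathbf y)\setminus T(\mathbf x)}(w_\beta+\delta)<\prod_{\beta\in T(\mathbf y)\setminus T(\mathbf x)}\sigma(u_\beta)\le\prod_{\alpha\in T(\mathbf x)\setminus T(\mathbf y)}w_\alpha .$$

So $\mathbf w\in A_{\mathbf x}$ by Lemma 1.

*Measuring the image.* The map $\Psi$ is injective. From $\mathbf w$ we recover $\mathbf x$ as the robust instantiation, then the heavy arcs outside $V(\mathbf x)$, then $B$, and finally $\mathbf u$.

Moreover, $\Psi$ is affine on each of finitely many measurable pieces of the cube. On each piece it acts coordinatewise, changes only coordinates in $B$, and has slope at least $1-t$ in each of them. Every arc satisfies $w_\alpha\ge(1-t)u_\alpha$. The density of a coordinate under $\pi$ is proportional to $w^{p-1}(1-w)^{q-1}$ with $p,q\ge1$ and $p+q\le2a+1$. So each changed coordinate multiplies the density by at least $(1-t)^{2a-1}$. A change of variables, Jensen's inequality and (8) now give

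$$\pi\Bigl(\bigcup_{\mathbf x}A_{\mathbf x}\Bigr)\ge\mathbb E\,(1-t)^{2a|B|}\ge(1-t)^{8aN}.\qquad ■$$

Define the *robustness radius* of an inference as the supremum of the values $\varepsilon\in(0,1/2)$ at which it is robust. Below the threshold, its order does not depend on the network.

**Corollary 2** *Fix $a\ge1$, $0<\kappa<\kappa_a$ and $\rho\in(0,1)$. There are $c_1,c_2>0$ such that, in every regular SPN with $m\le\kappa n$ and sampled evidence, the robustness radius lies in $[c_1/n,\,c_2/n]$ with probability at least $1-\rho$.*

**Proof** By Theorem 3(a), the radius exceeds $c_2/n$ with probability at most $2\exp(-c_0c_2)$. For small $c_1$, Theorem 4 applies at $\varepsilon=c_1/n$. Since $\delta\le2\varepsilon$ and $N\le(1+\kappa)n$, the radius is below $c_1/n$ with probability at most $16aC(1+\kappa)c_1$. Choose $c_1$ and $c_2$ so that both bounds are at most $\rho/2$. ■

## 7. Conclusion

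We determined how far the choice of structure can raise the coverage of the robustness test of [16], for regular networks with independent symmetric Beta weights. With fixed evidence, nothing improves on the factorized network. With sampled evidence, a constant contamination can be tolerated above $\kappa_a$ evidence variables per query variable, and cannot be tolerated below that ratio. In the latter regime, for $a\ge1$, all regular networks have a typical robustness radius of order $1/n$.

These are average-case results. They do not cover variables with more than two values, weights that are dependent under the prior, or structures fitted to the same data as the weights. We have not optimized the constant in Theorem 4. The behavior at the ratio $\kappa_a$ itself, and the exact ratio required for a prescribed $\varepsilon$, remain open.

## References

[1] René Beier and Berthold Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4), 2006.

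[2] Hei Chan and Adnan Darwiche. On the robustness of most probable explanations. In *Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence*, pages 63–71, 2006.

[3] Jasper De Bock, Cassio P. de Campos, and Alessandro Antonucci. Global sensitivity analysis for MAP inference in graphical models. In *Advances in Neural Information Processing Systems*, 2014.

[4] Adrián Detavernier and Jasper De Bock. Robustness quantification: a new method for assessing the reliability of the predictions of a classifier. In *Proceedings of ISIPTA*, PMLR 290, pages 126–136, 2025.

[5] Adrián Detavernier and Jasper De Bock. Local robustness quantification for naive Bayes classifiers and generative forests: a general approach. arXiv:2609.11366, 2026.

[6] Alhussein Fawzi, Hamza Fawzi, and Omar Fawzi. Adversarial vulnerability for any classifier. In *Advances in Neural Information Processing Systems*, 2018.

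[7] Michael P. Friedlander. Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584, 2026.

[8] Robert G. Gallager. A simple derivation of the coding theorem and some applications. *IEEE Transactions on Information Theory*, 11(1):3–18, 1965.

[9] Richard J. Gardner. The Brunn–Minkowski inequality. *Bulletin of the American Mathematical Society*, 39(3):355–405, 2002.

[10] Lilith Mattei, Alessandro Antonucci, Denis Deratani Mauá, Alessandro Facchini, and Julissa Villanueva Llerena. Tractable inference in credal sentential decision diagrams. *International Journal of Approximate Reasoning*, 2020. arXiv:2008.08524.

[11] Denis Deratani Mauá, Diarmaid Conaty, Fabio Gagliardi Cozman, Katja Poppenhaeger, and Cassio Polpo de Campos. Robustifying sum-product networks. *International Journal of Approximate Reasoning*, pages 163–180, 2018.

[12] Robert Peharz, Robert Gens, and Pedro Domingos. Learning selective sum-product networks. In *Workshop on Learning Tractable Probabilistic Models*, 2014.

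[13] Hoifung Poon and Pedro Domingos. Sum-product networks: A new deep architecture. In *Proceedings of the 27th Conference on Uncertainty in Artificial Intelligence*, pages 337–346, 2011.

[14] Noam Ta-Shma. A simple proof of the isolation lemma. *Electronic Colloquium on Computational Complexity*, 2015.

[15] Willem R. van Zwet. Mean, median, mode II. *Statistica Neerlandica*, 33(1):1–5, 1979.

[16] Julissa Villanueva Llerena and Denis Deratani Mauá. Robust analysis of MAP inference in selective sum-product networks. In *Proceedings of ISIPTA*, PMLR 103, pages 430–440, 2019.
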